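# The Number and Smoothness of Sliding Modes Needed to Test a Strong Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osmolovskii derives second-order necessary conditions for a strong local minimum by testing for a weak minimum in associated problems, one for each finite collection of measurable sliding modes. We study how far this family of tests can be reduced in Mayer problems with twice continuously differentiable data. If some collection detects nonoptimality, then so does a single generic measurable mode. Suppose further that the Lyusternik condition holds, the reference control is a uniform limit of step functions, and the cost and inequality constraints can be improved by the $m$th power of the time spent on the modes, $m\ge2$. Then the single mode can be taken in $W^{s,1}$ for all $s<2/m$. This exponent is sharp. For every rational $m>2$, we construct a polynomial problem of this kind in which no finite collection of $W^{2/m,1}$ or almost everywhere continuous modes detects nonoptimality. The positive result rests on an approximation theorem: the endpoint of a sliding trajectory with bounded controls is reached within $O(\ell^{-2})$ by a step control with $\ell$ freely placed switchings.

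**Keywords** Strong minimum · Weak minimum · Sliding mode · Associated problem · Chattering · Fractional Sobolev space

**Mathematics Subject Classification** 49K15 · 49J45

## 1 Introduction

Sliding modes, introduced by Gamkrelidze (see [2]), turn large variations of a control into small variations of weights. In [1], Osmolovskii uses them to pass from second-order conditions for a weak minimum to such conditions for a strong one. Every finite collection of measurable controls, called modes, defines an associated problem. Dmitruk's approximation theorem [3] shows that a strong minimizer passes a weak minimality test in each of these problems. A compactness argument over all collections then gives the result. Finite collections of arbitrary size also underlie the second-order conditions of Avakov and Magaril-Il'yaev [4] and of Ioffe [5].

The reduction in [1] is not tied to the second order: it transfers the failure of weak minimality itself. We ask how many modes it needs, and how irregular they must be.

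For the second-order condition of [1], one step function is enough (Proposition 2.1). This is close to the Dubovitskii–Milyutin proof of the maximum principle, where many control values are placed in one auxiliary problem [6]. Beyond the second order, one measurable mode is still enough (Theorem 2.1). However, it cannot in general be replaced by any finite number of piecewise continuous modes, even with three state variables and a scalar control.

Our main result, Theorems 2.2 and 2.3, locates the transition. Assume the Lyusternik condition and a regulated reference control, and let $m>2$ be rational. A descent of order $m$ is always detected by one mode of class $W^{s,1}$ if $s<2/m$. If $s\ge2/m$, it may escape every finite collection of such modes.

To reach the exponent $2/m$, we need the optimal rate of approximation of sliding trajectories at the endpoint. Rounding on a grid gives an error of first order in the mesh size [7]. Second-order estimates are known for linear systems [8] and under further structural assumptions [9]. With free switching times, Theorem 2.4 gives the second order for every $C^2$ system with bounded controls. It assumes no convexity, commutativity or regularity in time, and we know of no earlier estimate of this generality. The proof applies a second-order necessary condition to an auxiliary problem in the switching times. The idea of bounding the number of switchings through the second variation and a monotone curve of Lagrangian subspaces comes from Agrachev and Gamkrelidze [10]. We prove the quantitative form that we need.

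Section 2 contains the definitions and results, and Sect. 3 the proofs. Section 4 discusses what remains open.

## 2 Sliding-Mode Tests in the Main Problem

### 2.1 Statement of the Main Problem

As in [1], the *main problem* is

$$\text{minimize } F_0(\xi)\quad\text{subject to}\quad F_i(\xi)\le0\ \ (i=1,\dots,d(F)),\qquad K(\xi)=0, \tag{1}$$

$$\dot x=f(x,u),\qquad u(t)\in U=\{u: g(u)\le0\}\quad\text{a.e. in }[0,1]. \tag{2}$$

Here $\xi=(x(0),x(1))$, $x\in W^{1,1}$, $u\in L^\infty$, and $d(\cdot)$ denotes dimension. All data are $C^2$. The gradients of the active components of $g$ are linearly independent at each point of $U$; we use this only in Proposition 2.1. We fix an admissible pair $\hat w=(\hat x,\hat u)$ with endpoints $\hat\xi$.

A *mode* is a bounded measurable function with values in $U$. The modes bounded by $R$ form a complete metric space $\mathcal U_R$ under the $L^1$ distance. For $0<s<1$ and an interval $T$, put

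$$[b]_{s,T}=\int_T\int_T\frac{|b(t)-b(t')|}{|t-t'|^{1+s}}\,dt\,dt',\qquad [b]_s=[b]_{s,[0,1]}.$$

A mode belongs to $W^{s,1}$ if $[b]_s<\infty$. These classes shrink as $s$ grows, and each contains all modes of bounded variation. A function is *regulated* if it is an $L^\infty$ limit of step functions. Piecewise continuous functions and functions of bounded variation are regulated.

### 2.2 Associated Problems and Rejecting Collections

For a collection of modes $a=(u^1,\dots,u^N)$, $N\ge1$, the *associated problem* consists of (1), the constraints $g(u)\le0$ and $\sum v^i\le1$, and

$$\dot x=f(x,u)+\sum_{i=1}^Nv^i\big(f(x,u^i)-f(x,u)\big),\qquad v^i\ge0. \tag{3}$$

A *process* for $a$ is a solution $z=(x,u,v^1,\dots,v^N)$ of (3) with $u,v^i\in L^\infty$. The reference process is $\hat z=(\hat x,\hat u,0,\dots,0)$. Define the *distance*, *mass* and *margin* of $z$ by

$$D(z)=\|x-\hat x\|_\infty+\|u-\hat u\|_\infty+\sum_i\|v^i\|_\infty,\qquad \mu(z)=\sum_i\int_0^1v^i\,dt,$$

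$$\gamma(z)=\min\Big\{F_0(\hat\xi)-F_0(\xi),\ \min_{i\ge1}\big(-F_i(\xi)\big),\ \min_j\big(-\operatorname{ess\,sup}g_j(u)\big)\Big\}.$$

A process is *improving* if $K(\xi)=0$, $\gamma(z)>0$, $D(z)<1$ and $\operatorname{ess\,inf}v^i>0$ for all $i$. It is *regular* if the map $(x(0),u,v^1,\dots,v^N)\mapsto K(\xi)$ has a surjective derivative there. This is the Lyusternik condition. Regularity of $\hat w$ is defined in the same way, without the weights $v^i$.

**Definition 2.1** A collection $a$ *rejects* $\hat w$ if $\hat z$ is regular and there are improving processes for $a$ with arbitrarily small distance.

In the terminology of [1], the Lyusternik condition holds at $\hat z$ and weak s-necessity fails. By [1, Lemma 3.1], a rejected pair is not a strong local minimizer.

Let $\Lambda$, $\mathcal C$ and $\Omega(w,\lambda)$ be the compact set of normalized multipliers, the critical cone and the second variation of [1, Sect. 2.3]. Let $p$ be the adjoint component of $\lambda$. Section 3.3 of [1] shows that if $a$ does not reject $\hat w$, then for each $w\in\mathcal C$ there is $\lambda\in\Lambda$ with

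$$\Omega(w,\lambda)\ge0,\qquad pf(\hat x,u^i)\ge pf(\hat x,\hat u)\ \text{ a.e.},\quad i=1,\dots,N. \tag{4}$$

The necessary condition of [1, Theorem 2.2] is the same assertion with all $u\in U$ in place of the modes.

**Proposition 2.1** *If $\hat w$ violates this necessary condition, then a single piecewise constant mode rejects $\hat w$.*

### 2.3 The Number and Smoothness of Modes

We allow an improvement to use more and more modes as it approaches $\hat w$.

**Definition 2.2** A *descent* is a sequence of regular improving processes $z_n$ for collections $a_n$, such that all their modes have a common bound and $D(z_n)\to0$. It has *order* $m$ if $\gamma(z_n)\ge c\,\mu(z_n)^m$ for some $c>0$ and all $n$.

Regularity is an open condition, so a rejecting collection $a$ yields a descent with $a_n=a$.

**Theorem 2.1** *Suppose that a descent exists and that $\hat z$ is regular for some collection. Then, for all large $R$, the modes that reject $\hat w$ by themselves form a residual subset of $\mathcal U_R$. In particular, if some collection rejects $\hat w$, then a single mode does.*

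**Theorem 2.2** *Let $\hat w$ be regular and $\hat u$ regulated. If there is a descent of order $m\ge2$, then $\hat w$ is rejected by a single mode that belongs to $W^{s,1}$ for all $0<s<2/m$.*

For the lower bound, take integers $k\ge1$ and $q>\max\{2k,k+2\}$. Every rational $m>2$ can be written as $q/k$ with such integers. Consider the problem

$$\text{minimize } e(1)-\sigma(1)^q,\qquad y(0)=e(0)=0,\qquad (u+1)(u-2)\le0, \tag{5}$$

$$\dot\sigma=0,\qquad \dot y=u^2-\sigma^k,\qquad \dot e=u^2(u-1-\sigma)^2+y^2. \tag{6}$$

**Theorem 2.3** *In problem (5), (6), the pair $\hat w=0$ is regular and has a descent of order $m=q/k$. Let $a$ be any finite collection, each mode of which belongs to $W^{2/m,1}$ or is continuous at almost every point. Then $\hat z$ is a weak local minimizer in the associated problem. In particular, $a$ does not reject $\hat w$.*

If $\sigma^q$ is replaced by $\exp(-1/\sigma^2)$, a descent still exists, and near $\sigma=0$ the new cost dominates the old one for every even $q$. In this $C^\infty$ problem, a generic measurable mode rejects $\hat w$, but no finite collection from $\bigcup_{s>0}W^{s,1}$ does.

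### 2.4 The Rate of Approximation of Sliding Trajectories

The estimate behind Theorem 2.2 also gives the following result.

**Theorem 2.4** *Let $z$ be a process with $u,u^1,\dots,u^N\in\mathcal U_R$ and $\sum v^i\le1$, and let $r>0$. For every large integer $\ell$, there is a step control in $\mathcal U_R$ with at most $C\ell$ steps whose trajectory $\tilde x$ in (2) satisfies*

$$\tilde x(0)=x(0),\qquad\|\tilde x-x\|_\infty<r,\qquad|\tilde x(1)-x(1)|\le C\ell^{-2}.$$

*The constant $C$ depends only on $f$, $R$, $r$ and $\|x\|_\infty$.*

The rate is optimal. For $\dot x_1=u$, $\dot x_2=x_1^2$, $1\le|u|\le2$, the zero trajectory is a sliding trajectory. A step of length $h$ adds at least $h^3/12$ to $x_2$, so $\ell$ steps add at least $1/(12\ell^2)$.

## 3 Proofs of the Main Results

We use the following standard consequence of Gronwall's inequality; see [2].

**(C)** Suppose that the initial values in (3) converge, the weights converge weakly\* in $L^\infty$, and $u$ and the modes stay bounded and converge in $L^1$. If the limit solution exists on $[0,1]$, then the approximating solutions eventually exist there and converge to it uniformly.

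For fixed $R$ and $0<\delta<1$, let $O_\delta$ be the set of $b\in\mathcal U_R$ such that the collection $(b)$ has an improving process with $D<\delta$.

### 3.1 Reduction to One Mode

*Proof of Proposition 2.1* Let the condition fail at $w\in\mathcal C$. Take $\lambda$ in the compact set $\{\lambda\in\Lambda:\Omega(w,\lambda)\ge0\}$. Since $U$ is separable, there are $u\in U$ and a set $A$ of positive measure on which $p(f(\hat x,u)-f(\hat x,\hat u))$ is bounded above by a negative constant. This function remains negative on $A$ for nearby multipliers. Hence finitely many pairs $(u_j,A_j)$ serve the whole compact set.

Choose disjoint intervals $I_j$ with $|I_j\cap A_j|>0$, and a piecewise constant mode equal to $u_j$ on $I_j$. No multiplier satisfies (4) for this mode, so it rejects $\hat w$. □

*Proof of Theorem 2.1* Let $R$ bound the modes of the descent and those of a collection for which $\hat z$ is regular. By Baire's theorem, it suffices to prove two assertions.

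*Step 1: The modes $b\in\mathcal U_R$ for which $\hat z$ is regular form an open dense set.* Let $\Phi(t,t')$ be the transition matrix of $f_x(\hat w)$, and put

$$\Delta(t,u)=K_{x(1)}(\hat\xi)\,\Phi(1,t)\big(f(\hat x(t),u)-f(\hat x(t),\hat u(t))\big).$$

Regularity means that the vectors $\int v(t)\Delta(t,b(t))\,dt$, $v\in L^\infty$, span $\mathbb R^{d(K)}$ together with the subspace $V_0$ produced by variations of $x(0)$ and $u$. Finitely many $v$ witness this, so the condition is open.

For the given regular collection, $V_0$ and the essential ranges of the functions $\Delta(t,u^i(t))$ span $\mathbb R^{d(K)}$. Choose finitely many vectors $e_j$ from these ranges that span it together with $V_0$. There are disjoint sets $A_j$ of arbitrarily small positive measure on which the corresponding $\Delta(t,u^{i_j}(t))$ is as close to $e_j$ as we wish. Redefining any mode to equal $u^{i_j}$ on $A_j$ makes $\hat z$ regular. This proves density.

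*Step 2: Each $O_\delta$ has dense interior.* Fix $b_0\in\mathcal U_R$ and $0<\rho<1$. Take a member $z$ of the descent, with modes $u^1,\dots,u^N$, such that $D(z)<\rho\delta/4$.

By regularity, $z$ lies in a family $z_\theta$, $\theta\in\mathbb R^{d(K)}$, with $(x_\theta(0),u_\theta,v_\theta)$ affine in $\theta$ and $K(\xi_\theta)=\theta+o(|\theta|)$. On a small ball $|\theta|\le r$, we have

$$|K(\xi_\theta)-\theta|\le r/2,\qquad\gamma(z_\theta)>0,\qquad0\le v^i_\theta\le2\|v^i\|_\infty,$$

and $\|x_\theta-\hat x\|_\infty+\|u_\theta-\hat u\|_\infty<\delta/2$.

Put $\kappa_i=\rho\|v^i\|_\infty/\sum_j\|v^j\|_\infty$. In each cell of a fine uniform grid, select disjoint intervals of relative lengths $\kappa_1,\dots,\kappa_N$. Let $E^i$ be the union of the $i$th intervals. Set $b=u^i$ on $E^i$ and $b=b_0$ elsewhere, so that $\|b-b_0\|_1\le2R\rho$. Give this mode the weight

$$\tilde v_\theta=\sum_i\kappa_i^{-1}\mathbf 1_{E^i}\,v^i_\theta\le2D(z)/\rho<\delta/2.$$

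The resulting equation coincides with (3) for the weights $\kappa_i^{-1}\mathbf 1_{E^i}v_\theta^i$. These converge weakly\* to $v_\theta^i$ as the grid is refined. By (C) and compactness of the ball, the solutions $\tilde x_\theta$ converge to $x_\theta$ uniformly in $(t,\theta)$.

Fix a sufficiently fine grid. The solutions remain close to $x_\theta$ if we add a small positive constant to $\tilde v_\theta$ and replace $b$ by any sufficiently close $b'\in\mathcal U_R$. Then $\theta\mapsto\theta-K(\tilde\xi_\theta)$ maps the ball continuously into itself. Brouwer's theorem gives an improving process for $(b')$ with $D<\delta$. Thus $b$ is interior to $O_\delta$. Since $\rho$ is arbitrary, the assertion follows. □

### 3.2 A Bound on the Size of a Definite Quadratic Form

Second variations with respect to switching times have the structure described in the next lemma.

**Lemma 3.1** *Let $X_i,Y_i\in\mathbb R^d$, $i=1,\dots,L$, have norm at most one, and put*

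$$H(\zeta)=\sum_i\zeta_i^2\langle X_i,Y_i\rangle+2\sum_{i<j}\zeta_i\zeta_j\langle X_i,Y_j\rangle.$$

*Suppose that $H(\zeta)\ge\kappa|\zeta|^2$ whenever $\sum\zeta_iX_i=0$, where $\kappa>0$. Then*

$$L\le(d+1)^2(1+\pi d^2/\kappa).$$

*Proof* The spaces $\operatorname{span}(X_1,\dots,X_i)$ take at most $d+1$ values. Hence they equal a single space $V$ on a run of at least $L/(d+1)$ consecutive indices. For $i$ in this run and $y\in V$, consider

$$\min\Big\{H(\zeta):\ \zeta_j=0\text{ for }j>i,\ \ \sum_j\zeta_jX_j=y\Big\}.$$

By the hypothesis, the minimizer exists, is unique, and is linear in $y$. The minimum is therefore $\langle P_iy,y\rangle$ for a symmetric operator $P_i$ on $V$. Clearly $P_i\ge P_j$ for $i<j$.

Adding $t$ to $\zeta_i$ maps the feasible set for $y$ onto that for $y+tX_i$. It changes $H$ by $2t\langle y,Y_i\rangle+t^2\langle X_i,Y_i\rangle$. Comparing the terms linear in $t$, we see that $P_iX_i$ is the orthogonal projection of $Y_i$ onto $V$.

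Put $R_i=(P_i+\mathrm iI)^{-1}$ and $Z_i=(P_i+\mathrm iI)X_i$, where $\mathrm i^2=-1$. Then $|Z_i|\le\sqrt2$, and for $i<j$ in the run,

$$\omega_{ij}:=\langle X_i,Y_j\rangle-\langle X_j,Y_i\rangle=X_i^{\top}(P_j-P_i)X_j=Z_i^{\top}(R_i-R_j)Z_j.$$

Let $Q=P_i-P_j\ge0$, $P(t)=P_j+tQ$ and $R(t)=(P(t)+\mathrm iI)^{-1}$. Using the Hilbert–Schmidt norm, we obtain

$$\|\dot R\|=\|RQR\|\le\|RQ^{1/2}\|_{HS}\,\|Q^{1/2}R\|_{HS}=\operatorname{tr}\big(Q(I+P^2)^{-1}\big)=\frac d{dt}\operatorname{tr}\arctan P.$$

With $\vartheta_i=\operatorname{tr}\arctan P_i$, integration gives

$$|\omega_{ij}|\le2(\vartheta_i-\vartheta_j). \tag{7}$$

The sequence $\vartheta_i$ is nonincreasing, and its total drop is at most $\pi d$.

Every window of $d+1$ consecutive indices in the run supports a unit vector $\zeta$ with $\sum\zeta_iX_i=0$. For this vector,

$$\kappa\le H(\zeta)=\Big\langle\sum\zeta_iX_i,\sum\zeta_jY_j\Big\rangle+\sum_{i<j}\zeta_i\zeta_j\omega_{ij}=\sum_{i<j}\zeta_i\zeta_j\omega_{ij}.$$

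Since $\sum_{i<j}|\zeta_i\zeta_j|\le d/2$, inequality (7) shows that $\vartheta$ drops by at least $\kappa/d$ across the window. The run thus contains at most $\pi d^2/\kappa$ disjoint windows, which proves the bound. □

### 3.3 Approximation with Few Switchings

Consider $\dot x=\phi(x,c)$ on an interval of length at most one, with a fixed initial state. Assume that $\phi,\phi_x,\phi_{xx}$ are continuous and bounded by $B$. Let a measurable control $c(\cdot)$ be constant on each of finitely many disjoint intervals, called *blocks*, of total length $\rho>0$.

To *resize* the blocks means to subdivide them and give the parts new nonnegative lengths with the same sum $\rho$. The pieces of the control between the blocks are translated accordingly. The order of all pieces is kept.

**Lemma 3.2** *For every integer $\ell\ge1$, the blocks can be resized so that at most $C\ell$ have positive length and the final state moves by at most $2\rho^2\ell^{-2}$. The constant $C$ depends only on $B$ and $d(x)$.*

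*Proof* Subdivide the blocks so that their lengths $\tau_j^0$ are at most $\rho/\ell$. Let $\phi_j$ be the vector field on the $j$th block, and let $E(\tau)$ be the final state for the lengths $\tau$. The map $E$ is $C^2$, being a composition of the flows of the $\phi_j$ and fixed $C^2$ transition maps. Minimize

$$\Psi(\tau)=\sqrt{|E(\tau)-E(\tau^0)|^2+\rho^4\ell^{-4}}-\frac{|\tau|^2}{\ell}$$

over the polytope $0\le\tau_j\le\rho/\ell$, $\sum\tau_j=\rho$. Let $\tau^*$ be a minimizer. On this polytope $|\tau|^2\le\rho^2/\ell$, and $\Psi(\tau^*)\le\Psi(\tau^0)\le\rho^2\ell^{-2}$. Therefore

$$|E(\tau^*)-E(\tau^0)|\le2\rho^2\ell^{-2}.$$

At most $\ell$ coordinates of $\tau^*$ equal $\rho/\ell$. It remains to count the *free* indices, for which $0<\tau_j^*<\rho/\ell$.

At $\tau^*$, let $x_j$ be the state at the end of block $j$, and let $\Phi_j$ be its derivative with respect to the initial state. Let $T_j$ be the transition map from the end of block $j$ to the final time. Put $X_i=\Phi_i^{-1}\phi_i(x_i)$. Then

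$$\partial_jE=T_j'(x_j)\phi_j(x_j),\qquad\partial_ix_j=\Phi_jX_i\quad(i\le j).$$

The matrix $T_j'(x_j)\Phi_j$ does not depend on $j$. Hence $E'(\tau^*)\zeta=0$ whenever $\sum\zeta_iX_i=0$.

Let the row vector $\lambda$ be the derivative of the square root in $\Psi$ with respect to $E$, taken at $\tau^*$. Then $|\lambda|\le1$. Since $T_j$ does not depend on $\tau_1,\dots,\tau_j$, we have

$$\lambda\,\partial_i\partial_jE=\langle X_i,Y_j\rangle\quad(i\le j),\qquad Y_j=\Phi_j^\top\,\nabla(\lambda T_j'\phi_j)(x_j).$$

The total time is at most one. By Gronwall's inequality, the vectors $(X_i,1)$ and $(Y_i,0)$ are bounded by a constant $C_1$ depending only on $B$ and $d(x)$.

Let $\zeta$ be supported on the free indices, with $\sum\zeta_i(X_i,1)=0$. Then $\tau^*+t\zeta$ is feasible for small $|t|$, and $E'(\tau^*)\zeta=0$. The second-order necessary condition for $\Psi$ gives

$$\lambda E''(\tau^*)[\zeta,\zeta]\ge2|\zeta|^2/\ell.$$

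Apply Lemma 3.1 on the free indices to $(X_i,1)/C_1$ and $(Y_i,0)/C_1$, with $\kappa=2/(C_1^2\ell)$. It shows that there are $O(\ell)$ free indices. □

*Proof of Theorem 2.4* Cut off $f$ outside the ball of radius $\|x\|_\infty+r$ in the state space. Then $f,f_x,f_{xx}$ are bounded by some $B>0$ for $|u|\le R$. By (C), some step control in $\mathcal U_R$ has a trajectory that starts at $x(0)$ and stays within $\ell^{-2}$ of $x$.

Divide $[0,1]$ into a fixed number of cells of length at most $r/(4B)$. Apply Lemma 3.2 on each cell, taking all steps as blocks. The new control has $O(\ell)$ steps. By Gronwall's inequality, the error at the ends of the cells is $O(\ell^{-2})$. Inside a cell, it grows by at most $r/2$. For large $\ell$, the error is thus below $r$, and the cutoff is inactive. □

### 3.4 Proof of Theorem 2.2

Let $R$ bound the modes of the descent. We first show how to restore the equality constraints.

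**Lemma 3.3** *If $\hat w$ is regular, there are $\delta_0\in(0,1)$ and $C_0\ge2$ with the following property. If $b\in\mathcal U_R$, $0<\delta\le\delta_0$, and a process $z$ for $(b)$ satisfies*

$$D(z)+C_0|K(\xi)|<\delta,\qquad\gamma(z)>C_0|K(\xi)|, \tag{8}$$

*then $b$ is an interior point of $O_\delta$.*

*Proof* Choose increments of $x(0)$ and $u$, linear in $\theta\in\mathbb R^{d(K)}$, along which the derivative of $K(\xi)$ at $\hat w$ is the identity. Add them to $z$, keeping its weight and mode.

For small $\delta_0$ and $|\theta|\le\delta_0$, the variational equation is close to the one at $\hat w$, uniformly in $b\in\mathcal U_R$. Hence $\theta\mapsto\theta-K(\xi_\theta)$ has Lipschitz constant at most $1/2$. It has a fixed point with $|\theta|\le2|K(\xi)|$. At this point $K=0$, while $D$ and $\gamma$ have changed by at most $C_0|K(\xi)|$ for a suitable uniform $C_0$.

By (C), the inequalities (8) survive the addition of a small positive constant to the weight and any small change of $b$ in $\mathcal U_R$. Making the correction after these changes proves the lemma. □

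**Lemma 3.4** *Under the assumptions of Theorem 2.2, let $b\in\mathcal U_R$ have bounded variation, and let $0<s<2/m$ and $0<\delta\le\delta_0$. Then there are modes $b_n\in\operatorname{int}O_\delta$ of bounded variation with $\|b_n-b\|_1+[b_n-b]_s\to0$.*

*Proof* Choose $\nu>0$ so small that the conditions

$$|x(0)-\hat x(0)|\le\nu,\qquad\|u-\hat u\|_\infty\le3\nu,\qquad0\le v\le\nu \tag{9}$$

yield a process with $D<\delta/2$ for every single mode in $\mathcal U_R$. Since $\hat u$ is regulated, $[0,1]$ splits into finitely many cells $I$ on which $|\hat u-u_I|\le\nu$ a.e., with constants $u_I$. Below, the constants in $O(\cdot)$ do not depend on $n$.

Let $z_n$ be a member of the descent with $D(z_n)<\nu$, and write $\mu_n=\mu(z_n)$. Then $0<\mu_n\to0$. On $I$, the control $u_n$ takes its values a.e. in

$$S_{I,n}=\{u:\ |u-u_I|\le2\nu,\ \max_jg_j(u)\le-\gamma(z_n)\}.$$

The functions $v_n^i/\nu$ have sum at most one. By splitting the cells of a fine grid, approximate them weakly\* by indicators of disjoint finite unions of intervals $E^i$, with $|E^i|=\int v_n^i/\nu$. This gives a process for a single mode, equal to $u_n^i$ on $E^i$. Its weight is $\nu$ on $E=\bigcup E^i$ and zero elsewhere, and $|E|=\mu_n/\nu$.

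On each $E\cap I$, approximate the control and the mode in $L^1$ by step functions with values in $S_{I,n}$ and $\{u\in U:|u|\le R\}$, respectively. By (C), the two approximations together can be made to move the final state by less than $\mu_n^{m+1}$.

Choose $\eta>0$ with $s(m/2+\eta)<1$, and put $\ell=\lceil\mu_n^{1-m/2-\eta}\rceil$. Regard the control, the mode and the weight together as the control $c$ of Lemma 3.2. Let $\phi$ be the right-hand side of (3), cut off far from $\hat x$. Apply that lemma on each cell $I$, taking the steps in $E\cap I$ as blocks.

We obtain a process $\tilde z_n$ with $O(\ell)$ blocks of total length $\mu_n/\nu$. Its control still takes values in $S_{I,n}$ on $I$. Hence (9) holds and the cutoff is inactive. Moreover,

$$|\tilde\xi_n-\xi_n|\le\mu_n^{m+1}+O(\mu_n^2\ell^{-2})=o(\mu_n^m).$$

Consequently $K(\tilde\xi_n)=o(\mu_n^m)$ and $\gamma(\tilde z_n)\ge c\mu_n^m-o(\mu_n^m)$. Thus (8) holds for large $n$.

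Outside the blocks the weight vanishes, so we may set the mode equal to $b$ there. Call the resulting mode $b_n$. By Lemma 3.3, it is interior to $O_\delta$. It also satisfies

$$\|b_n-b\|_1=O(\mu_n),\qquad\operatorname{Var}(b_n-b)=O(\ell).$$

For every $\psi$ of bounded variation,

$$[\psi]_s\le2\int_0^\infty h^{-1-s}\min\{2\|\psi\|_1,\ h\operatorname{Var}\psi\}\,dh=C_s\|\psi\|_1^{1-s}(\operatorname{Var}\psi)^s.$$

Hence $[b_n-b]_s=O(\mu_n^{1-s}\ell^s)=O\big(\mu_n^{1-s(m/2+\eta)}\big)\to0$. □

To finish the proof of Theorem 2.2, take $0<s_j\uparrow2/m$ strictly, a constant mode $b^{(0)}\in\mathcal U_R$, and a closed ball $\mathcal B_0$ of positive radius around it. Lemma 3.4 gives, inductively, modes $b^{(j)}$ of bounded variation and closed balls $\mathcal B_j$ around them, of positive radius at most $2^{-j}$, such that

$$\mathcal B_j\subset\mathcal B_{j-1}\cap O_{\delta_0/j},\qquad[b^{(j)}-b^{(j-1)}]_{s_j}\le2^{-j}.$$

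The limit $b$ lies in every $O_{\delta_0/j}$. Regularity of $\hat w$ implies that of $\hat z$, so $b$ rejects $\hat w$. For each $s<2/m$, the sequence $[b^{(j)}]_s$ is bounded, because $[\cdot]_s\le[\cdot]_{s_j}$ for large $j$. Fatou's lemma gives $[b]_s<\infty$. □

### 3.5 Proof of Theorem 2.3

The equality constraints only prescribe initial values, so every process is regular. For $\sigma\downarrow0$, take the constant mode $1+\sigma$, with $u=0$ and $v=\sigma^k/(1+\sigma)^2$. Then $y=e=0$ and $\gamma=\sigma^q\ge\mu^m$. This is a descent of order $m$.

Now let $a=(u^1,\dots,u^N)$ be as in the theorem, and put $s=2/m$. An improvement has to use values close to $1$ but different from $1$. We show that such values are not available often enough.

#### 3.5.1 Where the Useful Values Occur

**Lemma 3.5** *There are $r>0$, an interval $T$ and a set $G\subset T$ such that $|G|\le|T|/4$, $[\mathbf 1_G]_{s,T}<\infty$, and, for almost all $t\in T$,*

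$$0<|u^j(t)-1|\le r\ \text{ for some }j\quad\Longrightarrow\quad t\in G. \tag{10}$$

*Proof* Put $S(t)=\{i:u^i(t)=1\}$. Among the values that $S(t)$ takes on a set of positive measure, choose one, $S$, that is minimal under inclusion. For some $r>0$, the set

$$A=\{t:\ |u^i(t)-1|>3r\text{ for all }i\notin S\}$$

has positive measure. Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, equal to one on $[1-r,1+r]$, and zero outside $(1-2r,1+2r)$. Put $\chi=\max_{i\notin S}\psi(u^i)$, with $\chi=0$ if there is no such index.

Suppose that $0<|u^j(t)-1|\le r$. If $j\notin S$, then $\chi(t)=1$. If $j\in S$, then $S(t)\ne S$. By minimality, outside a null set $S(t)$ then contains an index $i\notin S$, and again $\chi(t)=1$.

Choose a density point of $A$, belonging to $A$, at which all the almost everywhere continuous modes are continuous. On a small interval $T$ around it, $|A\cap T|\ge3|T|/4$, and $\psi(u^i)$ vanishes for each such mode with $i\notin S$. The remaining modes are in $W^{s,1}$, so $[\chi]_{s,T}<\infty$.

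Fubini's theorem gives the coarea formula (cf. [11])

$$[\chi]_{s,T}=\int_0^1[\mathbf 1_{\{\chi>\theta\}}]_{s,T}\,d\theta.$$

Take $G=T\cap\{\chi>\theta\}$ for a value $\theta\in(0,1)$ at which the integrand is finite. This set is disjoint from $A$ and satisfies (10). □

#### 3.5.2 The Lower Bound

Suppose that, for arbitrarily small $\delta$, the associated problem has an admissible process with $D\le\delta$ and negative cost. Put $u^0=u$, $v^0=1-\sum_{i\ge1}v^i$ and $\varepsilon=\sigma^k$. Then

$$\int_0^1\Big(\sum_{i=0}^Nv^i(u^i)^2(u^i-1-\sigma)^2+y^2\Big)dt<|\sigma|^q=|\varepsilon|^m,\qquad\dot y=\sum_{i=0}^Nv^i(u^i)^2-\varepsilon. \tag{11}$$

Thus $\varepsilon\ne0$. If $\varepsilon<0$, then $y(t)\ge|\varepsilon|t$, which contradicts (11) for small $\delta$ because $m>2$. Hence $\varepsilon>0$.

Write $\dot y=\alpha+\beta-\varepsilon$. Here $\alpha(t)$ collects the terms $v^i(u^i)^2$ for which $|u^i(t)-1-\sigma|<|\sigma|/2$, and $\beta(t)$ collects the others. For small $\delta$, the index $i=0$ never contributes to $\alpha$, and each contributing value satisfies $0<|u^i-1|\le r$. By (10) and (11),

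$$0\le\alpha\le4\delta\,\mathbf 1_G\ \text{ a.e. on }T,\qquad\beta\ge0,\qquad\int_0^1\beta\,dt\le4|\sigma|^{q-2}. \tag{12}$$

Put $B=(512/|T|)^{1/2}$. For small $\delta$, we can divide $T$ into $n$ equal cells of length $h$, where

$$B\varepsilon^{m/2-1}\le h\le2B\varepsilon^{m/2-1}.$$

Call a cell $I$ *good* if

$$|G\cap I|\le\frac h2,\qquad\int_I\beta\,dt\le\frac{\varepsilon h}8,\qquad\int_Iy^2\,dt<\frac{\varepsilon^2h^3}{64}.$$

The first condition fails on at most $n/2$ cells. By (12), the second fails on at most $32n|\sigma|^{q-k-2}/|T|$ cells, which is at most $n/8$ for small $\delta$. By (11), the third fails on at most $64n/(B^2|T|)=n/8$ cells. So at least $n/4$ cells are good.

On a good cell, $\int_I\alpha\,dt>\varepsilon h/8$. Otherwise we would have $y(t)-y(t+h/2)\ge\varepsilon h/4$ throughout the first half of $I$, and hence $\int_Iy^2\,dt\ge\varepsilon^2h^3/64$. By (12), the measure $\omega=|G\cap I|$ therefore satisfies

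$$\frac{\varepsilon h}{32\delta}\le\omega\le\frac h2.$$

For $t\in I$, the points of $I$ within distance $2\omega$ of $t$ have measure at least $2\omega$. Those outside $G$ thus have measure at least $\omega$. It follows that

$$[\mathbf 1_G]_{s,I}\ge2\omega^2(2\omega)^{-1-s}\ge\tfrac12\,\omega^{1-s}.$$

Summing over the good cells and using $sm/2=1$, we get

$$[\mathbf 1_G]_{s,T}\ \ge\ \frac{|T|}{8h}\Big(\frac{\varepsilon h}{32\delta}\Big)^{1-s}=\frac{|T|}8\,(32\delta)^{s-1}\,\varepsilon\,(\varepsilon h)^{-s}\ \ge\ \frac{|T|}8\,(2B)^{-s}(32\delta)^{s-1}.$$

The left-hand side is finite and independent of $\delta$, while the right-hand side tends to infinity as $\delta\to0$. This contradiction shows that the cost is nonnegative near $\hat z$, and Theorem 2.3 follows. □

## 4 Conclusions

The family of associated problems in [1] can be reduced to those with one mode without any loss. For the second-order condition of [1], that mode can be a step function. For descents of rational order $m>2$, at a regular pair with a regulated control, the smoothness $W^{s,1}$ can be guaranteed exactly when $s<2/m$. Allowing more modes does not raise this threshold.

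These results concern the test, which is not sufficient for a strong minimum. For example, minimize $\int_0^1tu\,dt-x(1)^2$ with $\dot x=u\in[0,1]$ and $x(0)=0$. The zero control has no descent, since $\int_0^1tu\,dt\ge x(1)^2/(2\|u\|_\infty)$ for $u\ne0$. Yet $u=\mathbf 1_{[0,\tau]}$ has negative cost for every $\tau\in(0,1]$.

Resizing the blocks shifts the control in time, which is why Theorem 2.2 requires $\hat u$ to be regulated. We do not know whether the exponent $2/m$ remains valid for an arbitrary bounded measurable reference control.
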